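# Self-organized criticality in a weakly coupled adaptive neural network: a proof without moment closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Droste, Do and Gross showed that the pair approximation of an adaptive network of three-state neurons has a locally stable steady state near its bifurcation point. Here we prove self-organized criticality for the stochastic network itself, in the limit of infinite size followed by slow rewiring. We assume that the transmission rate $p$ and the rates $i,r$ of leaving the firing and refractory states satisfy $p(4/i+3/r)\le1$. We also assume that spontaneous firing is weak or absent, and that link creation is much slower than deletion, though not exponentially slower. From a random network of any mean degree, the growth rate of the number of directed paths converges to the exact critical value, on every bounded interval of slow time after a transient. This value is strictly larger than the pair approximation predicts. The mean avalanche size diverges, and removing or adding any positive density of random links makes the network subcritical or supercritical. For all $p<i$, given suitably weak positive spontaneous firing, we confine the growth rate to an interval of length less than $1/2$.

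---

Neuronal avalanches suggest that cortical networks operate near the onset of persistent activity [1]. Local, activity-dependent rewiring is a candidate mechanism for reaching this point [2,3]. Droste, Do and Gross [4] introduced a minimal model of the mechanism, in which firing neurons lose incoming links and new links appear at random. They established self-organized criticality for a system of differential equations obtained from the model by moment closure.

The closure assumes a Poissonian degree distribution and neglects correlations beyond neighbouring nodes. Its error is uncontrolled, and later simulations show that rewiring builds up correlations which move the critical mean degree [5]. The analysis of Ref. [4] therefore leaves open whether the stochastic network becomes critical.

In this paper we prove that it does when the coupling is weak, $p(4/i+3/r)\le1$. The result holds for the infinite sparse network, in the slow-rewiring limit (2) below, on bounded intervals of slow time. It needs no closure, allows any initial mean degree, and identifies the exact critical point.

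Sec. I reviews earlier results, and Secs. II and III define the model and its infinite-size limit. In Sec. IV we locate the phase transition. Sec. V collects estimates on the feedback between activity and topology, from which we derive the main theorems in Sec. VI. Three technical proofs are given in the appendices.

## I. Background

In the pair approximation of Ref. [4], the inactive state of a static network loses stability at the mean degree
$$k_{\rm pa}=\frac ip+\frac{i+r/2}{i+r}.\tag{1}$$
With rewiring, the approximate equations have a locally stable steady state that tends to this bifurcation point as rewiring becomes slow.

The closest later work is that of Sormunen, Gross and Saramäki [5]. They found numerically that the leading eigenvalue of the adjacency matrix settles near its critical value while the mean degree keeps drifting. For $p=0.7$, $i=0.95$, $r=0.4$ they estimated the threshold as $2.27$, whereas $k_{\rm pa}\approx2.21$. Their observation is our reason for studying the growth rate of path counts, which plays the part of the eigenvalue in the infinite network.

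Other homeostatic networks have been treated by branching and mean-field descriptions [6,7]. Rigorous self-organized criticality is known for models of a different kind, including mean-field forest fires [8] and activated random walk [9]. Our theorem has the same form as that of Ráth and Tóth [8]: a random graph grows until it is critical and then stays critical. We know of no such result for the present model.

## II. Stochastic neural model

Each of $N$ nodes is inactive (I), firing (F) or refractory (R). The transitions F→R and R→I occur at rates $i$ and $r$. An inactive node starts to fire at rate $p$ per firing in-neighbour, and spontaneously at rate $s\ge0$. We call a period of firing a *spike*.

A firing node that has incoming links loses a uniformly chosen one at rate $l$. Every node gains an incoming link from a uniformly chosen node at rate $g$. Initially, links are present independently with probability $k_0/N$. Nodes are independently firing with probability $f_0>0$ and otherwise inactive.

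The positive rates $p,i,r$ and the initial data $k_0,f_0$ are fixed, and **we assume $p<i$ throughout**. Put $\epsilon=g/l$, and call $\tau=gt$ the slow time. We first let $N\to\infty$ and then take any sequence of parameters with
$$l\to0,\qquad \epsilon\to0,\qquad s/\epsilon\to0,\qquad l\log(1/\epsilon)\to0.\tag{2}$$
The first two conditions are the double limit of Ref. [4]. The third allows $s=0$, and the last only excludes values of $\epsilon$ that are exponentially small in $1/l$. The word "eventually" refers to this sequence. By *weak coupling* we mean
$$p\left(\frac4i+\frac3r\right)\le1.\tag{3}$$

## III. Infinite-size limit

Fix $\tau_{\max}$ larger than all slow times under consideration, and put $K=k_0+\tau_{\max}$. Constants $c,C>0$ may depend on $K$ and on other fixed quantities, but never on $l,g,s$, time, or path length.

The links born before time $\tau_{\max}/g$ form a directed random graph of mean degree $K$. As $N\to\infty$, the in-neighbourhood of a node converges to a tree with that node as root. Each node of the tree has a Poisson family of incoming links, whose birth times have intensity $k_0\delta_0+g\,dt$.

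The state of a node and the fate of its incoming links depend only on its own clocks and on its in-neighbours. Influence from distance $n$ within time $t$ requires $n$ time-ordered transmission attempts along a path. The mean number of such sequences is at most $(Kpt)^n/n!$, which tends to zero. Hence the process on the tree is well defined and is the local limit of the finite process. In particular, the in-neighbours of a node carry independent copies of the whole process. Limits of this type are standard [10,11].

Let $[F](t)$ be the probability that the root is firing. Let $w_n(t)$ be the mean number of directed paths of length $n$ that end at the root and are present at time $t$, with $w_0=1$. This is also the limiting mean number of such paths per node. Define
$$G_t(z)=\sum_{n\ge0}w_n(t)z^n,\qquad \Lambda(t)=\limsup_{n\to\infty}w_n(t)^{1/n}\le k_0+gt.\tag{4}$$
In a static random network of mean degree $k$ we have $w_n=k^n$ and $\Lambda=k$.

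**Chains.** For a Poisson process $\Pi$ with intensity $\mu$, the Mecke formula [12] states that $\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb Ef(x,\Pi\cup\{x\})\,\mu(dx)$. Applying it $n$ times gives
$$\mathbb E\sum_{\text{paths of length $n$ to the root}}\Phi=K^n\,\mathbb E_n\Phi\tag{5}$$
for any nonnegative functional $\Phi$, where the sum includes paths that are not currently present.

Under $\mathbb P_n$ there is a distinguished *chain* of sites $0\to1\to\dots\to n$. Its links have independent birth times with law $(k_0\delta_0+g\,dt)/K$. Each site also has its own Poisson family of incoming *side links*. The sources of these links carry independent copies of the process and are unaffected by the chain. A chain is *isolated* if its links are permanent and it has no side links or spontaneous firing.

**Clusters.** From any given time on, the dynamics of a chain can be built as follows. A *potential spike* has an exponential firing period of rate $i$, followed by an exponential refractory period of rate $r$. While firing it sends *pulses* to the next site at rate $p$, and each pulse starts an independent potential spike there. A potential spike together with its descendants is a *cluster*.

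Clusters are started by spontaneous pulses, by pulses through side links, and by sites that are not inactive at the outset. A pulse is *accepted*, and its spike is real, if the target is inactive and the pulse is spontaneous or comes from a real spike through a present link. Otherwise it is *refused*.

Since $p<i$, a cluster is a subcritical branching process with geometric offspring, and its size has finite moments of all orders. The mean number of its members of generation $n$ that are firing at age $u$ is
$$e^{-iu}(pu)^n/n!.\tag{6}$$
Let $\zeta$ be the age at which its last refractory period ends. Counting firing and refractory members gives
$$\mathbb P(\zeta\ge u)\le e^{-(i-p)u}+\int_0^u i\,e^{-(i-p)v-r(u-v)}\,dv.\tag{7}$$

If two real spikes occur at one site, the first stops firing before the second starts. By induction, at every site the real descendants of the first precede those of the second. Only earlier spikes can block a pulse. We obtain the *order property*: in an isolated chain, the descendants of a spike are unaffected by later spikes at its site.

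## IV. Exact phase transition

Start one spike at site $0$ of an otherwise inactive isolated chain. Let $a_n$ be the probability that it has a real descendant at site $n$, and let $b_n$ be the mean number of such descendants.

The first spike at site $n$ finds all later sites inactive, so $a_{n+m}\ge a_na_m$. Hölder's inequality and the moments of the cluster size give $a_n\le b_n\le C_qa_n^{1-1/q}$ for every $q>1$. We may therefore define $k_{\rm c}$ by
$$\frac1{k_{\rm c}}=\sup_n a_n^{1/n}=\lim_n a_n^{1/n}=\lim_n b_n^{1/n}.\tag{8}$$

To see the meaning of $k_{\rm c}$, freeze the network at time $t$, switch off spontaneous firing, make all nodes inactive, and excite a random node. Its out-neighbourhood is locally a tree, so each path behaves as an isolated chain. In the infinite network, generation $n$ of the resulting avalanche has mean size $b_nw_n(t)$. The *mean avalanche size* and the *branching ratio* are thus
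$$\chi(t)=\sum_n b_nw_n(t),\qquad \limsup_n\,\bigl(b_nw_n(t)\bigr)^{1/n}=\Lambda(t)/k_{\rm c}.$$
The network is critical when $\Lambda=k_{\rm c}$.

We next compute $b_1$. Let $h_X$ be the mean number of further children of a firing spike when the next site is in state $X$. Then
$$h_I=\frac p{p+i}(1+h_F),\qquad h_F=\frac12h_R,\qquad h_R=\frac r{r+i}h_I.$$
Solving gives $b_1=h_I=1/k_{\rm pa}$. So the pair approximation is the first term of the sequence $b_n^{-1/n}$.

Refractoriness makes the dynamics non-monotone: blocking one pulse may free a site for a more useful one. The following lemma, proved in Appendix A, limits this effect.

**Lemma 1.** *Put $B_n=b_n$ if (3) holds, and $B_n=b_1^n$ otherwise. Consider a chain with arbitrary current states, possibly with side links, spontaneous firing and rewiring. Given the past and the birth times of its links, a real spike that is currently firing produces on average at most $B_n$ real descendants $n$ sites further on through its future pulses.*

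The lemma and $a_1=p/(p+i)$ give
$$\tfrac32<k_{\rm pa}\le k_{\rm c}\le1+\frac ip=k_{\rm pa}+\frac r{2(i+r)}.\tag{9}$$
Under (3), the lemma also gives $b_{n+m}\le b_nb_m$. Moreover $b_2<b_1^2$, because with positive probability a second spike at site $1$ finds site $2$ firing or refractory, and $h_F,h_R<h_I$. Hence, under (3),
$$b_n\ge k_{\rm c}^{-n},\qquad k_{\rm c}\ge b_2^{-1/2}>k_{\rm pa}.\tag{10}$$

## V. Feedback and time-scale separation

We begin with link creation, using the sprinkling idea from percolation theory. For $t<t'$ put $\gamma=g(t'-t)$. Consider the network of all links that are present at $t$ or born in $(t,t']$. Denote its mean path counts, their generating function and their growth rate by $\tilde w_n$, $\tilde G$ and $\tilde\Lambda(t,t')$. Clearly $w_n(t')\le\tilde w_n$.

Cut a chain at its links born after $t$. The pieces evolve independently until time $t$, so (5) gives
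$$\tilde G(z)=\sum_{m\ge0}(\gamma z)^mG_t(z)^{m+1}.\tag{11}$$
In particular $\tilde\Lambda(t,t')\ge\gamma$. The series is finite exactly when $\gamma zG_t(z)<1$. By monotone convergence, for $0<z'<z\le1/\tilde\Lambda(t,t')$,
$$\gamma zG_t(z)\le1,\qquad \tilde G(z')\le\frac1{\gamma(z-z')}.\tag{12}$$

We measure deletion by
$$D(t,t')=l\int_t^{t'}[F](u)\,du.$$
Consider a node with $d$ incoming links at time $t$. It suffers on average at most $d+\gamma$ deletions by time $t'$. This bounds $l$ times the mean time it spends firing with at least one incoming link. A period of firing without incoming links starts at $t$, at a spontaneous spike, or at a deletion, and has mean length at most $1/i$. Since $ls(t'-t)=\gamma s/\epsilon$, we obtain
$$\mathbb E\Bigl[\,l\int_t^{t'}\mathbf 1\{\text{node fires at }u\}\,du\Bigm|\text{history up to }t\Bigr]\le C(1+d),\qquad D(0,\tau_{\max}/g)\le C.\tag{13}$$
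Thus the average of $[F]$ over $[0,\tau_{\max}/g]$ is $O(\epsilon)$.

Deletions target active nodes, so a few of them might have a large effect on $\Lambda$. The next lemma excludes this.

**Lemma 2.** *For every $\delta>0$ there is $\eta>0$ such that eventually, for all $t<t'\le\tau_{\max}/g$,*
$$D(t,t')\le\eta\quad\Longrightarrow\quad\tilde\Lambda(t,t')\le\Lambda(t')+\delta.$$

*Proof.* For an event $H$, a random variable $Y\ge0$ and $\alpha>0$, Hölder's inequality gives
$$\mathbb E[\mathbf 1_He^{-Y}]\ge\mathbb P(H)^{1+\alpha}\bigl(\mathbb Ee^{Y/\alpha}\bigr)^{-\alpha}.\tag{14}$$

Work under $\mathbb P_n$. Let $\mathcal G$ contain the history up to $t$ and the birth times of all chain links and side links. Let $H\in\mathcal G$ be the event that each chain link is present at $t$ or born in $(t,t']$. Then $\mathbb P_n(H)=\tilde w_n/K^n$.

For a side link $\sigma$, let $X_\sigma$ be $l$ times the conditional mean firing time of its source during $[t,t']$, given $\mathcal G$. There are Poisson$((n+1)K)$ side links, and the $X_\sigma$ are independent copies of a variable $X$ with mean $D(t,t')\le\eta$. By (13) and the Poisson bound on degrees, every exponential moment of $X$ is uniformly bounded. For fixed $\theta>0$, therefore,
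$$\mathbb Ee^{\theta X}-1\le\theta\,(\mathbb EX)^{1/2}\bigl(\mathbb E[Xe^{2\theta X}]\bigr)^{1/2}\le C_\theta\sqrt\eta.$$

Switch off deletion at the chain sites after time $t$. Let $m_j$ be the mean firing time of site $j$ during $[t,t']$, given $\mathcal G$, and put $m_{-1}=0$. Counting the causes of spikes gives
$$i\,m_j\le1+s(t'-t)+p\,m_{j-1}+\frac pl\sum_{\sigma\text{ at }j}X_\sigma.$$
Summing over $j$, we find
$$l\sum_jm_j\le Y:=\frac{(n+1)(l+\gamma s/\epsilon)+p\sum_\sigma X_\sigma}{i-p}.$$
By Jensen's inequality, the conditional probability that no deletion occurs at a chain site in the original dynamics is at least $e^{-Y}$.

Given $\alpha$, the compound Poisson formula yields $\mathbb E_ne^{Y/\alpha}\le e^{n+1}$ eventually, provided $\eta$ is small. Hence (14) gives
$$w_n(t')\ge K^n(\tilde w_n/K^n)^{1+\alpha}e^{-\alpha(n+1)},$$
and so $\Lambda(t')\ge\tilde\Lambda^{1+\alpha}(eK)^{-\alpha}$. As $\alpha\to0$, the right side tends to $\tilde\Lambda$ uniformly for $\tilde\Lambda\in[0,K]$. ∎

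In a limited time, activity explores only paths of limited length. The next lemma, proved in Appendix B, shows that such paths already reflect $\Lambda$.

**Lemma 3.** *There is $c=c(K)>0$ such that, whenever $\Lambda(t)\ge4/3$, we have $w_n(t)\ge c\,\Lambda(t)^n/n$ for all $n\ge2$.*

Finally, weak activity grows in a supercritical network. The proof is in Appendix C.

**Lemma 4.** *Put $c_0=1/(2e(p+i))$. For each $\delta\in(0,1]$ there are $L=L(\delta,p,i,r)$, $\eta'>0$, and integers $n=n(l,g)$ with $\log(1/g)\ll n\ll1/l$, such that the following holds eventually. Suppose that $t+Ln\le\tau_{\max}/g$, that $\Lambda(t)\ge4/3$, and that*
$$\int_t^{t+Ln}[F](u)\,du\le\eta'n.\tag{15}$$
*Then some $t^+\in[t+c_0n,\,t+Ln]$ satisfies*
$$[F](t^+)\ge[F](t)\,\bigl(e^{-\delta}\Lambda(t)/k_{\rm c}\bigr)^n.\tag{16}$$

We call $t\mapsto t^+$ a *quiet step*. If (15) fails, we put $t^+=t+Ln$ and speak of a *loud step*. Every step takes slow time $o(1)$. We also always have
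$$[F](t+u)\ge e^{-iu}[F](t).\tag{17}$$

## VI. Self-organized criticality

Put $\tau_{\rm c}=\max\{k_{\rm c}-k_0,0\}$.

**Theorem 1.** *Assume weak coupling (3), and let $k_0\ge0$ and $f_0>0$. There is a finite $\tau_1=\tau_1(k_0,p,i,r)\ge\tau_{\rm c}$ such that the following hold for the infinite network in the limit (2), uniformly for $\tau$ in any compact subset of $(\tau_1,\infty)$.*

*(a) $\Lambda(\tau/g)\to k_{\rm c}$, where $k_{\rm c}>k_{\rm pa}$.*

*(b) $\liminf b_nw_n(\tau/g)\ge c/n$ for every $n\ge2$, with $c>0$ independent of $n$. In particular $\chi(\tau/g)\to\infty$.*

*(c) Fix $\delta\in(0,1)$ and freeze the network at time $\tau/g$. If each link is removed independently with probability $\delta$, the mean avalanche size is eventually bounded. If instead $\delta$ random links per node are added, the lower limit of the branching ratio exceeds $1$.*

*If $k_0\ge k_{\rm c}$, or if $s>0$ and $g\log(1/s)\to0$, one can take $\tau_1=\tau_{\rm c}$. In these cases*
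$$\Lambda(\tau/g)\to\min\{k_0+\tau,\,k_{\rm c}\}\qquad\text{for every }\tau>0.$$

**Theorem 2.** *Assume only $p<i$, and take the limit (2) with $s>0$ and $g\log(1/s)\to0$. Then for every $\tau>0$,*
$$\min\{k_0+\tau,k_{\rm pa}\}\le\liminf\Lambda(\tau/g)\le\limsup\Lambda(\tau/g)\le\min\{k_0+\tau,k_{\rm c}\}.$$

We prove both theorems in four steps.

**Step 1: deletion cannot make the network subcritical.** Let $k_-=\lim B_n^{-1/n}$, which is $k_{\rm c}$ under (3) and $k_{\rm pa}$ otherwise. We claim that, uniformly for bounded $\tau$,
$$\Lambda(\tau/g)\ge\min\{k_0+\tau,k_-\}-o(1).\tag{18}$$

Suppose that along a subsequence there are times $t$ with $\Lambda(t)\le\min\{k_0+gt,k_-\}-3\delta$. Take $\eta$ from Lemma 2, and let $t_0\ge0$ be the earliest time with $D(t_0,t)\le\eta$. Then $\tilde\Lambda(t_0,t)\le\Lambda(t)+\delta$. Since $\tilde\Lambda(0,t)=k_0+gt$, we must have $t_0>0$. Therefore $D(t_0,t)=\eta$ and $\gamma=g(t-t_0)\ge\epsilon\eta$.

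By (12), $\tilde w_n\le C\gamma^{-1}(k_--\delta)^n$. Consequently
$$\tilde w_nB_n\le C\gamma^{-1}e^{-cn}.$$

Trace each spike of the root in $[t_0,t]$ back until it reaches an ancestor that was firing at $t_0$ or arose spontaneously after $t_0$. The path so obtained is among those counted by $\tilde w_n$. Whether a chain is counted depends only on its birth times and the history up to $t_0$. We can thus use (5) and Lemma 1 to bound the mean firing time of the root.

- Spontaneous ancestors contribute at most $s(t-t_0)\sum_n\tilde w_nB_n/i\le Cs/g$.
- Ancestors firing at $t_0$ at distance $n\ge n_0$ contribute at most $\sum_{n\ge n_0}\tilde w_nB_n/i$. This is at most $1$ for a suitable $n_0=O(\log(1/\epsilon))$.
- By (6), the remaining ancestors make the root fire at time $t_0+u$ with probability at most
$$\sum_{n<n_0}K^ne^{-iu}\frac{(pu)^n}{n!}\le(1+2Kp/i)^{n_0}e^{-iu/2}.$$
This probability is also at most $1$, so its integral over $u$ is $O(n_0+1)$.

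Multiplying by $l$ gives $\eta\le Cs/\epsilon+Cl\log(1/\epsilon)$. The right side tends to zero by (2), which proves (18).

**Step 2: the activity does not remain exponentially small.** Put $\varphi(\tau)=g\log[F](\tau/g)\le0$. We show that, for a suitable $\tau_*$,
$$\varphi(\tau)\to0\qquad\text{for all }\tau>\tau_*.\tag{19}$$

Suppose first that $g\log(1/s)\to0$. A node is certainly firing at time $t\ge1$ if its F→R clock is silent on $[t-1,t]$, its R→I clock rings in the first half of this interval, and its spontaneous clock rings in the second half. So $[F](t)\ge cs$, and (19) holds with $\tau_*=0$.

Now assume (3), with any $s$ allowed by (2). After slow time $\tau_{\rm c}$ we have $\Lambda\ge k_{\rm c}-o(1)$ by (18). Apply Lemma 4 with a small $\delta$. A quiet step lowers $\log[F]$ by at most $2\delta n\le(2\delta/c_0)(t^+-t)$. After a loud step, (17) gives $[F](t^+)\ge(\eta'/L)e^{-iLn}$, so $\varphi\ge-o(1)$ there.

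Iterate these steps, use (17) for the last incomplete one, and then let $\delta\to0$. This gives
$$\varphi(\tau')\ge\varphi(\tau)-o(1)\qquad\text{uniformly for bounded }\tau'\ge\tau\ge\tau_{\rm c}.\tag{20}$$
If $k_0\ge k_{\rm c}$, then $\tau_{\rm c}=0$ and $\varphi(0)=g\log f_0\to0$. Again (19) holds with $\tau_*=0$.

Otherwise take $L$ from Lemma 4 with $\delta=1$, and set
$$\tau_2=\tau_{\rm c}+e^3k_{\rm c},\qquad\tau_*=\tau_2+L(i\tau_2+1).$$
Suppose that $\varphi(\tau_*)\le-\kappa<0$ along a subsequence. By (20), eventually $[F]\le e^{-\kappa/(2g)}$ throughout the slow interval $[\tau_{\rm c},\tau_*]$. So $D\to0$ on that interval, and every step within it is quiet.

Lemma 2 and $\tilde\Lambda\ge\gamma$ then give $\Lambda\ge e^2k_{\rm c}$ on $[\tau_2,\tau_*]$. There each step raises $\log[F]$ by at least $n$ in time at most $Ln$. Since $\varphi(\tau_2)\ge-i\tau_2-o(1)$ by (17), we get $\varphi(\tau_*)\ge1-o(1)$, which is impossible. Hence $\varphi(\tau_*)\to0$, and (20) gives (19).

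**Step 3: the network cannot be supercritical.** Assume (19). We claim that for every $z\in(0,1/k_{\rm c})$,
$$G_{\tau/g}(z)\text{ is eventually bounded, locally uniformly for }\tau>\tau_*.\tag{21}$$

If not, there is a subsequence with times $t$ such that $gt\to\tau>\tau_*$ and $G_t(z)\to\infty$. Choose $\delta\in(0,1]$ and $\kappa\in(0,1/4)$ so that
$$z\le(1-4\kappa)z_1,\qquad z_1:=1/(e^{2\delta}k_{\rm c}+\delta).$$
Take $\eta$ from Lemma 2.

View $D$ as a measure on the slow time interval $[0,\tau_{\max}]$. By (13), we may assume that it converges weakly to a finite measure $\mu$. Choose $\gamma\in(0,\tau-\tau_*)$ with $\mu([\tau-\gamma,\tau))<\eta$. This is possible even if $\mu$ has an atom at $\tau$. Put $J=[\tau-2\kappa\gamma,\ \tau-\kappa\gamma]$.

We first show that eventually some $t'$ with $gt'\in J$ satisfies $\Lambda(t')\le e^{2\delta}k_{\rm c}$. If there is none, cross $J$ by the steps of Lemma 4. This takes at least $\kappa\gamma/(gLn)-1$ complete steps. A quiet step raises $\log[F]$ by at least $\delta n$, and a loud step lowers it by at most $iLn$.

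Loud steps occupy disjoint time intervals, each of which contributes at least $l\eta'n$ to $D$. By (13), there are $O(1/(l\,n))$ of them. Hence $\varphi$ increases across $J$ by at least
$$\delta\kappa\gamma/L-O(\epsilon)-O(gn),$$
contradicting (19). So $t'$ exists.

Now put $t_0=(\tau-\gamma)/g$. Weak convergence, applied to the closed interval $[\tau-\gamma,\tau-\kappa\gamma]$, gives $D(t_0,t')\le\eta$ eventually. By Lemma 2, $\tilde\Lambda(t_0,t')\le1/z_1$. Then (12) gives
$$G_{t_0}(z)\le G_{t_0}(z_1)\le\frac1{(1-2\kappa)\gamma z_1}.$$
It follows that
$$g(t-t_0)\,z\,G_{t_0}(z)\le\frac{1-4\kappa}{1-2\kappa}+o(1),$$
which is eventually bounded away from $1$. By (11), applied to $(t_0,t]$, the value $G_t(z)$ is bounded. This contradiction proves (21).

**Step 4: conclusion.** Statement (21) implies $\limsup\Lambda\le k_{\rm c}$. Together with (4), (10) and (18), this proves Theorem 2. It also proves part (a) and the last assertion of Theorem 1, with $\tau_1=\max\{\tau_{\rm c},\tau_*\}$.

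Lemma 3 and (10) give $b_nw_n\ge(c/n)(\Lambda/k_{\rm c})^n$, which proves (b).

For (c), random removal replaces $w_n$ by $(1-\delta)^nw_n$. By (8), the mean avalanche size is then at most $C\,G_{\tau/g}(z)$ for any fixed $z$ strictly between $(1-\delta)/k_{\rm c}$ and $1/k_{\rm c}$. This is bounded by (21).

Random addition is described by (11) with $\gamma=\delta$. Choose $z<1/k_{\rm c}$ so close to $1/k_{\rm c}$ that $\delta z\sum_{n\ge2}c\,(k_{\rm c}z)^n/n>1$. By (a) and Lemma 3, eventually $\delta zG_{\tau/g}(z)>1$. The enlarged network then has branching ratio at least $1/(k_{\rm c}z)>1$. ∎

## VII. Discussion

Under weak coupling, the rewiring rule of Ref. [4] makes the infinite stochastic network critical in the limit (2). Part (c) of Theorem 1 is a rigorous counterpart, in terms of avalanches, of the numerical test in Refs. [4,5], where links are added to or removed from the evolved network. The proof assumes nothing about the evolved degree distribution or its correlations. It therefore applies while these are still changing, as in the critical drift observed in Ref. [5].

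The results have three limitations. First, condition (3) concerns small $p/i$, which is the regime Ref. [4] regards as physiological, but it excludes the values simulated there. For those values we obtain only Theorem 2. At $p=0.7$, $i=0.95$, $r=0.4$, it confines the limit points of $\Lambda$ after the initial growth to $[2.20,2.36]$, in agreement with the estimate $2.27$ of Ref. [5].

Second, slow time is bounded, although the bound is arbitrary. We do not treat $t\to\infty$ at fixed rewiring rates.

Third, our statements concern mean path counts and mean avalanche sizes in the infinite network. We do not determine the limiting mean degree, the spectrum of the finite adjacency matrix, or the exponent of the avalanche size distribution.

## Appendix A: Interference between spikes

We prove Lemma 1. For an isolated chain with sites $0,\dots,n$ in state $x$, let $V(x)$ be the mean total number of spikes at site $n$, including one in progress. Consider the property
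$$V(x\text{ with F at }j)\ge V(x\text{ with I at }j)\quad\text{for all }x.\tag{A1}$$

Along the dynamics, $V$ plus $i$ times the accumulated firing time of site $n$ is a martingale. Suppose that additional pulses are refused, in a non-anticipating way, at sites where (A1) holds. This removes nonnegative terms from the generator, so the process becomes a supermartingale. Hence *such refusals cannot increase the mean count*.

In the setting of Lemma 1, colour the given spike and its future descendants red, including their refractory periods. Regard all other sites as inactive. The red process is an isolated chain started from $(\mathrm F,\mathrm I,\dots,\mathrm I)$, with additional refusals caused by other spikes and by absent links. The bound $b_n$ thus follows if (A1) holds for $1\le j\le n$.

For $n=1$, (A1) holds because $1+h_F>h_I$. So every spike has on average at most $b_1$ children, given the past, and iteration gives the bound $b_1^n$.

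Now assume (3). We prove (A1) by downward induction on $j$, supposing it known at all sites beyond $j$.

**The value of a spike.** Let $y$ be the state of the sites beyond $j$. Let $V_F(y)$ and $V_I(y)$ be the values of $V$ when site $j$ is firing or inactive and all sites before $j$ are inactive. By the order property, $v(y)=V_F(y)-V_I(y)\ge0$ is the mean number of descendants at site $n$ of the spike at $j$.

Let $y_t$ be the evolution from $y$ without input from site $j$, and put $\psi(t)=\mathbb E\,v(y_t)$. Starting with a spike at $j$ and refusing its pulses until time $t$ gives the mean count $V_I(y)+e^{-it}\psi(t)$. By the induction hypothesis this is at most $V_F(y)$, so
$$\psi(t)\le e^{it}\psi(0).\tag{A2}$$
For $j=n$ we have $v=1$, and (A2) is immediate.

**Coupling.** Couple the two systems in (A1) so that they have the same pulses to site $j$, the same clusters attached to these pulses, and the same initial clusters beyond $j$. The first system has one extra cluster, started at site $j$ at time $0$. By the order property, the initial clusters beyond $j$ produce the process $y_t$ in both systems, and the extra cluster contributes $\psi(0)$ on average.

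Call a pulse to site $j$ at time $t$ *covered* if $[0,t)$ is covered by the life spans of the extra cluster and the clusters of earlier pulses to $j$. If a pulse is not covered, the two systems agree at some earlier time, and hence from then on. The left side of (A1) minus the right side is therefore at least $\psi(0)-\Delta$. Here $\Delta$ is the mean number of descendants at site $n$ of covered pulses in the second system.

Given the past, a pulse at time $t$ has on average at most $v(y_t)$ such descendants. Indeed, if it is accepted, colour its cluster and the initial clusters beyond $j$ red. The red state is $(\mathrm F,y_t)$, and all other spikes only cause refusals beyond $j$. So the mean red count from then on is at most $V_F(y_t)$, of which the initial clusters contribute exactly $V_I(y_t)$.

Being covered is determined by the past. The process $y_t$ is independent of the pulse times, their clusters and the extra cluster. Hence (A2) gives
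$$\Delta\le\psi(0)\ \mathbb E\sum_{\text{covered }t}e^{it}.$$

**Counting covered pulses.** For a covered pulse at time $t$ there are times $0=t_0<t_1<\dots<t_m=t$, where $t_1,\dots,t_m$ are pulse times, such that the cluster started at $t_{\nu-1}$ lives for at least $t_\nu-t_{\nu-1}$. These lifetimes are independent copies of $\zeta$, or shorter if the chain ends. They are independent of the pulse times.

From any state, site $j-1$ is firing a time $u$ later with probability at most $e^{-(i-p)u}$, by summing (6). Applying the Markov property at successive pulses gives
$$\mathbb E\sum_{\text{covered }t}e^{it}\le\sum_{m\ge1}\beta^m,\qquad\beta=\int_0^\infty pe^{pu}\,\mathbb P(\zeta\ge u)\,du.$$
Condition (3) implies $i>2p$ and $r>p$. By (7),
$$\beta\le\frac p{i-2p}\Bigl(1+\frac i{r-p}\Bigr).$$
The right side is at most $1/2$ exactly when $4pr+3pi\le ir+4p^2$, which follows from (3). Hence $\Delta\le\psi(0)$, proving (A1). ∎

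## Appendix B: Path counts

We prove Lemma 3. Fix $t$, and let $W_m$ be the number of present paths of length $m$ that end at the root. All its moments are finite.

Take $\lambda\in[5/4,\Lambda(t))$. The sequence $w_m\lambda^{-m}$ is unbounded, so there is $M\ge n$ with
$$S:=w_M\lambda^{-M}=\max_{m\le M}w_m\lambda^{-m}\ge1.$$
Put $Z_m=W_m/(S\lambda^m)$. Then $Z_0\le1$ and $\mathbb EZ_m\le1$ for $m\le M$. Moreover, $\lambda Z_{m+1}$ is bounded by a sum of Poisson$(K)$ independent copies of $Z_m$.

Define
$$y_q=\max_{m\le M}\frac{\mathbb EZ_m^q}{q!},\qquad y(x)=\sum_{q\ge1}y_qx^q,\qquad\Psi(y)=e^{Ky}-1-Ky,$$
where $y(x)$ is a formal series. The moment formula for compound Poisson sums gives
$$y_q\le1+\lambda^{-q}\bigl(Ky_q+[x^q]\Psi(y(x))\bigr),$$
where $[x^q]$ denotes the coefficient of $x^q$. Choose $q_0\ge2$ with $K(4/5)^{q_0}\le1/2$. For $q\ge q_0$,
$$y_q\le2+2[x^q]\Psi(y(x)).\tag{B1}$$
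Each monomial in this coefficient has at least two factors $y_j$, whose indices sum to $q$.

Since $\mathbb EZ_m\le1$, Hölder's inequality gives $y_j\le Cy_{q_0}^{(j-1)/(q_0-1)}$ for $j\le q_0$. Thus (B1) yields
$$y_{q_0}\le C\bigl(1+y_{q_0}^{(q_0-2)/(q_0-1)}\bigr).$$
So $y_1,\dots,y_{q_0}$ are bounded by a constant $C_1\ge2$ that depends only on $K$.

We now use the classical method of majorants. By induction on $q$, the coefficients of $y$ are bounded by those of the solution of
$$\hat y=\frac{C_1x}{1-x}+2\Psi(\hat y),\qquad\hat y(0)=0.$$
Since $\Psi(0)=\Psi'(0)=0$, the implicit function theorem shows that $\hat y$ is analytic at $0$. Hence $y_q\le C^q$, and
$$\|W_m\|_q\le Cq\,S\lambda^m\qquad(m\le M,\ q=1,2,\dots).$$

Let $H$ be the event that a chain of length $n$ is present at time $t$. Use (5), with $W_{M-n}$ counting the paths that end at site $0$, and then Hölder's inequality:
$$S\lambda^M=K^n\,\mathbb E_n[\mathbf 1_HW_{M-n}]\le K^n\Bigl(\frac{w_n}{K^n}\Bigr)^{1-1/n}Cn\,S\lambda^{M-n}.$$
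Therefore $w_n\ge(\lambda^n/(CKn))^{n/(n-1)}\ge c\lambda^n/n$. Let $\lambda\uparrow\Lambda(t)$. ∎

## Appendix C: Growth of weak activity

We prove Lemma 4 by sending a wave along a chain and estimating the cost of keeping other activity out of its way.

**Constants.** In an isolated inactive chain, a spike has a descendant $m$ sites further on within time $c_0m$ with probability at most
$$\frac{(pc_0m)^m}{m!}\le(a_1/2)^m\le a_m/2.$$
By (8), we can choose $m$ and then $L_0$ so that the first such descendant appears after a delay in $[c_0m,L_0]$ with probability $a\ge(e^{-\delta/4}/k_{\rm c})^m$.

Put $L=L_0/m+1$. Choose $\theta\in(0,1/4]$ and $\alpha>0$ with
$$2(i+p)\theta\le\delta/4,\qquad\alpha(1+\log K)\le\delta/4.$$
By (2), $l\log(1/g)\to0$. We can thus take $n$ to be a multiple of $m$ with $\log(1/g)\ll n\ll1/l$.

**The chain.** Apply (5) to chains with sites $-1,0,\dots,n$. Condition on site $-1$ firing at time $t$ and on the link $-1\to0$ being born in $(t,t+1]$. This has probability $[F](t)\,g/K$.

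Under this conditioning, sites $0,\dots,n$ evolve until time $t$ as under $\mathbb P_n$. The event $H$ that their $n$ links are present at $t$ has probability $w_n(t)/K^n$. Define $\mathcal G$ as in Lemma 2, and use the cluster construction after time $t$.

**The wave.** Let $E$ be the following event for the cluster of the spike at site $-1$.

1. Its first pulse after $t$ occurs at a time $T_0\in[t+\theta n,\,t+2\theta n]$ and starts a potential spike $x_0$ at site $0$.
2. For $0\le\nu<n/m$, the cluster of $x_\nu$, run in an isolated inactive chain, first reaches site $(\nu+1)m$ at a time $T_{\nu+1}\in[T_\nu+c_0m,\,T_\nu+L_0]$. We call the spike started there $x_{\nu+1}$.
3. The spike $x_{n/m}$ fires for at least one unit of time.

These conditions concern independent parts of the cluster. On the stated interval, the density of $T_0$ is at least $pe^{-2(i+p)\theta n}$. We shrink $E$ by an auxiliary randomization so that equality holds. Then
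$$\mathbb P(E)=\theta n\,p\,e^{-2(i+p)\theta n}\,a^{n/m}e^{-i}.$$
Given $E$, the time $T_0$ is uniform and independent of the later delays. Define the *tube*
$$\bigcup_{\nu<n/m}\{\nu m,\dots,(\nu+1)m\}\times[T_\nu,T_\nu+L_0].$$

Call a cluster *foreign* if it starts at one of the sites $0,\dots,n$ from the state at time $t$, from a spontaneous pulse, or from a side link. Here we include pulses on side links that are absent. Suppose that $H$ and $E$ hold, that no foreign cluster is firing or refractory in the tube, and that no deletion clock at sites $0,\dots,n$ rings during $(t,t+Ln]$.

Then each $x_\nu$ is real, and it is the first real spike at its site that descends from site $-1$. For $x_0$ this is immediate. If it holds for $x_\nu$, the next $m$ sites are inactive at time $T_\nu$ and evolve as an isolated chain until $T_\nu+L_0$. The order property then gives the claim for $x_{\nu+1}$.

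In particular, the root fires for a unit of time within $[t+c_0n,\,t+Ln]$. Different chains give different spikes of the root, because a spike has only one line of ancestors.

**The cost of protection.** The deletion clocks are silent with probability $e^{-lLn(n+1)}=e^{-o(n)}$. By (7), the foreign clusters present at time $t$ have all ended by $t+\theta n$ with probability at least $1/2$, eventually. Given $\mathcal G$, these two events are independent of each other, of the wave, and of the remaining foreign clusters.

Let $\pi_j(u)$ be the probability, given $E$, that an independent cluster started at site $j$ at time $u$ meets the tube. Each site lies in the tube for at most two intervals of length $L_0$. Summing over the members of the cluster, the set of values of $u-T_0$ for which it meets the tube has mean length at most
$$C_2=\frac{2(L_0+1/i+1/r)}{1-p/i}.$$
Since $T_0$ is uniform,
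$$\int\pi_j(u)\,du\le C_2,\qquad\pi_j(u)\le\frac{C_2}{\theta n}.$$

For a side link $\sigma$ at site $j$, put
$$X_\sigma=\int_t^{t+Ln}\pi_j(u)\,\mathbb P(\text{source of $\sigma$ fires at }u\mid\mathcal G)\,du.$$
Given the side links, these variables are independent. They satisfy $X_\sigma\le C_2$ and, by (15), $\mathbb EX_\sigma\le C_2\eta'/\theta$.

Given the trajectories of the sources, the remaining foreign clusters form a marked Poisson process. By Jensen's inequality, given $\mathcal G$ and $E$, none of them meets the tube with probability at least $e^{-Y}$, where
$$Y=sC_2(n+1)+p\sum_\sigma X_\sigma.$$
The compound Poisson formula gives
$$\log\mathbb Ee^{Y/\alpha}\le(n+1)\Bigl(\frac{sC_2}\alpha+\frac{Kp}\alpha\,e^{pC_2/\alpha}\,\frac{C_2\eta'}\theta\Bigr)\le n+1$$
eventually, if $\eta'$ is small.

Combining these estimates with (14), we obtain
$$\int_{t+c_0n}^{t+Ln}[F](u)\,du\ \ge\ g\,[F](t)\,\mathbb P(E)\,K^n\Bigl(\frac{w_n(t)}{K^n}\Bigr)^{1+\alpha}e^{-\alpha n-o(n)}.$$
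By Lemma 3, the choice of constants, and $g=e^{-o(n)}$, the right side is at least
$$[F](t)\,(\Lambda(t)/k_{\rm c})^n\,e^{-3\delta n/4-o(n)},$$
uniformly in $t$. The interval has length at most $Ln=e^{o(n)}$, so it contains a time $t^+$ satisfying (16). ∎
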